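# Count Your Blessings: How Many Streams Can Be Easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case error of differentially private counting on a stream of $T$ bits is now known to be $\Theta(\log(T)^2/\varepsilon)$ for small $\delta$. Some streams, such as sparse ones, allow less. We ask *how many* streams can be easy: what is the best error that a private mechanism can achieve on an $e^{-K}$ fraction of all inputs, if its designer chooses the inputs? We answer this for fixed $\varepsilon$ and all $\delta\le T^{-2}$.

First, under pure differential privacy the optimal offline error is $\Theta(\log(T/K)^2/\varepsilon)$. Hence only an $\exp(-T^{1-o(1)})$ fraction of streams can be asymptotically easier than the worst case.

Second, under approximate differential privacy the fraction of easy streams can be traded for privacy budget. On a $\delta^s$ fraction of streams, $s\ge1$, an offline $(\varepsilon,\delta)$-private mechanism can match the accuracy of a pure $\Theta(s\varepsilon)$-private mechanism, and can do no better. For negligible $\delta$ the hidden constant is $1\pm o(1)$. The lower bound uses Plünnecke's sumset inequality.

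Finally, online mechanisms cannot make this trade. Their optimal error is $\Theta(\min\{\sqrt{T/K},(\log T+\log(T/K)^2)/\varepsilon\})$, with or without $\delta$.

## 1 Introduction

In *continual counting* [6, 9] we are given $x\in\{0,1\}^T$ and must release estimates of its prefix sums $Ax$, where $A$ is the lower-triangular all-ones matrix. Differential privacy (DP) requires that flipping one bit has little effect on the distribution of the estimates. An *online* mechanism produces estimate $t$ from the first $t$ bits, while an *offline* mechanism sees all of $x$.

The binary tree mechanism has maximum error $O(\log(T)^2/\varepsilon)$, which was recently proved optimal in the worst case [2, 14]. A worst-case bound does not tell us whether hard inputs are common. Andersson, Pagh, Steiner and Torkamani [1] showed that a uniformly random stream requires error $\Omega(\log(T)/\varepsilon)$ under pure DP, and left open whether random streams are easier than worst-case streams.

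Their result says that a constant fraction of streams is hard. We study how rare the *easy* streams must be. Call $x$ **$\alpha$-easy** for a mechanism $\mathcal M$ if
$$\Pr[\|\mathcal M(x)-Ax\|_\infty\le\alpha]\ge 3/4 .$$
Let $\alpha_{\rm off}(T,K)$ be the least $\alpha$ for which some offline $(\varepsilon,\delta)$-DP mechanism has at least $e^{-K}2^T$ streams that are $\alpha$-easy. Define $\alpha_{\rm on}(T,K)$ in the same way for online mechanisms. Privacy must hold for all inputs, easy or not. These quantities measure the value of the best possible promise about the data, among promises that carry $K$ nats of information.

### 1.1 Our contributions

Our benchmark is input-independent noise. A distribution $q$ on $\mathbb Z^n$ or $\{0,1\}^n$ is **$\varepsilon$-smooth** if $q(z)\le e^\varepsilon q(z')$ whenever $\|z-z'\|_1=1$. Let $W(n,\varepsilon)$ be the least integer $\alpha$ such that some $\varepsilon$-smooth $q$ on $\mathbb Z^{\lceil n\rceil}$ satisfies $\Pr_{z\sim q}[\|Az\|_\infty\le\alpha]\ge3/4$. The mechanism $x\mapsto A(x+z)$ is then online and $\varepsilon$-DP, and every stream is $\alpha$-easy for it.

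Our main result determines $\alpha_{\rm off}$ in terms of $W$.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. Let $K\ge1$ and $0\le\delta\le T^{-2}$, and let $L=T/K$ be sufficiently large in terms of $\varepsilon$ and $\eta$. Then*
$$W\big(L^{1-\eta},\,(1+\eta)s^+\varepsilon\big)\ \le\ \alpha_{\rm off}(T,K)\ \le\ W\big(L^{1+\eta},\,(1-\eta)s^-\varepsilon\big),$$
*where*
$$s^+=\max\Big\{1,\frac{K}{\ln(1/(T\delta))}\Big\},\qquad s^-=\max\Big\{1,\frac{K}{\ln(T^3/\delta)}\Big\},$$
*and $s^+=s^-=1$ for $\delta=0$. The lower bound holds even if easy streams only need success probability $1/2$.*

Write $s=\max\{1,K/\ln(1/\delta)\}$. We always have $s^\pm=\Theta(s)$, and for $\delta=T^{-\omega(1)}$ we have $s^\pm=(1+o(1))s$. So the best promise has two effects: it shortens the stream from $T$ to $T/K$, and it multiplies the privacy budget by $s$. Inserting the order of $W$ (Lemma 4) gives the following.

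**Corollary 2.** *There are absolute constants $c,c'>0$ such that, in the setting of Theorem 1,*
$$\alpha_{\rm off}(T,K)=\Theta\Big(\frac{\log(L)^2}{s\varepsilon}\Big)\quad\text{if } s\varepsilon\le c\log L,\qquad \alpha_{\rm off}(T,K)=0\quad\text{if } s\varepsilon\ge c'\log L .$$

Our second result is that the gain in privacy budget disappears online.

**Theorem 3.** *In the setting of Theorem 1,*
$$W\big(L^{1-\eta},(1+\eta)\varepsilon\big)\le\alpha_{\rm on}(T,K)\le W\big(L^{1+\eta},(1-\eta)\varepsilon\big)+\Big\lceil\frac{\ln(6T)}{\eta\varepsilon}\Big\rceil .$$
*Moreover, $\alpha_{\rm on}(T,K)=\Theta\big(\min\{\sqrt L,\ (\log T+\log(L)^2)/\varepsilon\}\big)$.*

The table gives the order of the optimal error for $\varepsilon=1$.

| Fraction of easy streams | Offline, $\delta=T^{-2}$ | Offline, $\delta=0$ | Online, either $\delta$ |
|---|---|---|---|
| $T^{-100}$ | $\log(T)^2$ | $\log(T)^2$ | $\log(T)^2$ |
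| $\exp(-\log(T)^{3/2})$ | $\log(T)^{3/2}$ | $\log(T)^2$ | $\log(T)^2$ |
| $\exp(-\log(T)^3)$ | $0$ | $\log(T)^2$ | $\log(T)^2$ |
| $\exp(-T/\log(T)^3)$ | $0$ | $(\log\log T)^2$ | $\log T$ |

Theorem 1 also applies to every input distribution of high min-entropy. Suppose no stream has probability above $e^{K-1}2^{-T}$, and $\mathcal M$ has error at most $\alpha$ with probability $3/4$ over the input and its own coins. The streams with success probability at least $1/2$ then carry at least half of the mass, so they make up at least an $e^{-K}$ fraction of all streams.

The case $K=1$ answers the question of [1]. Any error achieved on uniformly random streams of length $T$ is also achieved, with $(1+\eta)\varepsilon$-DP, on all streams of length $T^{1-\eta}$. In particular, it is $\Omega(\log(T)^2/\varepsilon)$.

### 1.2 Overview of technical ideas

**Trading density for privacy.** A level set of an $\varepsilon'$-smooth noise distribution is a set of small errors whose neighborhoods grow by about $e^{\varepsilon'}$ per step. We place translates of this set at random, sparsely enough that they are mostly at distance $r$ from each other. They cover about an $e^{-\varepsilon' r}$ fraction of the inputs. The mechanism names a translate with a probability that decays like $e^{-\varepsilon d}$ in the distance $d$ from the input. At distance $r\approx\ln(1/\delta)/\varepsilon$ this probability may drop to zero. The fraction covered is therefore about $\delta^{\varepsilon'/\varepsilon}$.

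**Offline lower bound.** Suppose error $\alpha$ cannot be achieved with $\varepsilon'$-smooth noise. We first show that every $\varepsilon'$-smooth distribution on streams gives exponentially small mass to the streams on which a fixed output is accurate. Plünnecke's inequality turns this into an isoperimetric statement: *every* set of streams near them expands by a factor of about $e^{\varepsilon'}$ in one step.

We then move outward from the easy streams. In each step expansion gains $e^{\varepsilon'}$ and privacy loses only $e^\varepsilon$, so the total probability of the accurate outputs grows. It must grow for $r$ steps, and can stop only while it is below roughly $\delta$. This forces $e^{-K}e^{(\varepsilon'-\varepsilon)r}\lesssim\delta$, which matches the construction.

**Online lower bound.** By the chain rule for entropy, a typical block of length about $T/K$ is close to uniform given the past. An online mechanism has to count this block without help from later bits.

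### 1.3 Related work

The closest work is the lower bound for uniformly random inputs in [1], whose bit-flipping argument we adapt in Section 5.4. Tight worst-case bounds are due to Bairaktari, Dahl and Larsen [2] and to Harrison and Leeman [14]; the latter cover all regimes of $\delta$. For small $\delta$, the hard distribution of [14] repeats each random bit $\Theta(\log(T)/\varepsilon)$ times, so it is supported on $2^{o(T)}$ streams. Corollary 2 gives the same order of error on *every* set of density $T^{-O(1)}$, and under pure DP on every set of density $\exp(-T^{0.99})$.

Dwork, Naor, Reingold and Rothblum [10] achieve error $O(\log T+\log(n)^2)$ on streams with at most $n$ ones, for constant $\varepsilon$. Theorem 3 has a bound of the same form, with $T/K$ in place of $n$. Cohen et al. [7] separate online from offline counting using sparse streams.

Our offline mechanism combines two familiar ideas. One is releasing an answer that is stable under many changes to the input [8]. The other is creating such stability by random partitioning or correlated sampling [5, 13, 15]. Lemma 9 is in the spirit of the reduction to input-independent noise of Bhaskara et al. [3], which is also used in [2]. We know of no earlier work on the trade-off between error and the number of easy streams.

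## 2 Preliminaries

We write $\log=\log_2$, $e_i$ for the $i$th unit vector, and $d(\cdot,\cdot)$ for $\ell_1$ distance. Streams at distance one are *neighbors*, written $x\sim x'$. Mechanisms have outputs in $\mathbb Z^T$ and $\alpha$ is an integer; rounding real outputs changes the error by at most $1/2$. Note that $A$ is a bijection of $\mathbb Z^T$.

A mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in F]\le e^\varepsilon\Pr[\mathcal M(x')\in F]+\delta$ for all events $F$ and all $x\sim x'$ [11]. It is *pure*, or $\varepsilon$-DP, if $\delta=0$. Iterating the definition gives group privacy:
$$\Pr[\mathcal M(x')\in F]\ge e^{-\varepsilon k}\Pr[\mathcal M(x)\in F]-k\delta\qquad\text{if } d(x,x')=k. \tag{1}$$

Smoothness is preserved by products, marginals and conditioning on coordinates. In particular, $W$ is nondecreasing in $n$ and nonincreasing in $\varepsilon$.

**Lemma 4.** *There are absolute constants $c_0,c_1>0$ such that, for all integers $n\ge4$ and all $\varepsilon>0$:*

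- *(a) $W(n,\varepsilon)\le c_1\log(n)^2/\varepsilon$.*
- *(b) $W(n,\varepsilon)\ge c_0\log(n)^2/\varepsilon$ if $\varepsilon\le c_0\log n$.*
- *(c) $W(n,\varepsilon)=0$ if $\varepsilon\ge\ln(8n)$.*

For $\varepsilon\le1$ this is essentially known [2, 14]. Since we also need large $\varepsilon$, Appendix A gives a proof.

We use Petridis's form of Plünnecke's inequality. Here $hB$ is the $h$-fold sumset and $0B=\{0\}$.

**Lemma 5 ([16]).** *Let $X$ and $B$ be finite nonempty subsets of an abelian group with $|X+B|\le D|X|$. Then there is a nonempty $X'\subseteq X$ such that $|X'+hB|\le D^h|X'|$ for all $h\ge0$.*

Asymptotics are for $L\to\infty$, uniformly in $T$, $K$ and $\delta$; recall that $T\ge L$. Hidden constants may depend on $\varepsilon$ and $\eta$ in Sections 3.2–5.3, and are absolute elsewhere.

## 3 Mechanisms

We start with two simple online mechanisms and then build the offline mechanism of Theorem 1. Its analysis is in Section 4.

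### 3.1 Online mechanisms

*Proof of the upper bounds in Theorem 3.* The first mechanism ignores its input and outputs $\lfloor t/2\rfloor$ at time $t$. Let $a=\lceil\sqrt{2L}\rceil$, and for uniform $x$ let $Z_t=2(Ax)_t-t$. The process $\cos(\pi Z_t/(2a))/\cos(\pi/(2a))^t$, stopped when $|Z_t|=a$, is a martingale that starts at $1$ and vanishes when stopped. Hence
$$\Pr\big[\max_t|Z_t|<a\big]\ge\cos(\pi/(2a))^T\ge e^{-2T/a^2}\ge e^{-K}.$$
This gives $\alpha_{\rm on}=O(\sqrt L)$.

For the second mechanism, let $n=\lceil L^{1+\eta}\rceil$ and let $q$ attain $\alpha=W(n,(1-\eta)\varepsilon)$. Define
$$q'(z)\propto q(z)\exp\big(-\eta\varepsilon\max\{0,\|Az\|_\infty-\alpha\}\big).$$
This distribution is $\varepsilon$-smooth because $\|Ae_i\|_\infty=1$, and its normalizing sum is at least $3/4$. So under $q'$ the error exceeds $\alpha+\ln(6T)/(\eta\varepsilon)$ with probability at most $1/(4T)$.

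Cut the stream into blocks of length $n$ and count within each block using independent noise from $q'$. Add $\lfloor n/2\rfloor$ for each earlier block. This is online and $\varepsilon$-DP. By a union bound, it has the claimed error on all streams in which every complete block has exactly $\lfloor n/2\rfloor$ ones. Their fraction is at least $(n+1)^{-T/n}\ge e^{-K}$. Taking $\eta=1/2$ and using Lemma 4(a) gives the order of growth. ∎

### 3.2 The codebook mechanism

Set
$$\varepsilon'=(1-\eta)s^-\varepsilon,\qquad\varepsilon_1=(1-\eta/2)\varepsilon,\qquad n=\lceil L^{1+\eta}\rceil,\qquad\alpha=W(n,\varepsilon').$$
If $K<5\ln T$, then $s^-=1$ and $n\ge T$, so input-independent noise already makes every stream $\alpha$-easy. For the rest of the upper bound we assume $K\ge5\ln T$.

We first extract a slowly growing set from the optimal noise.

**Lemma 6.** *There are a finite nonempty set $C\subseteq\{z\in\mathbb Z^T:\|Az\|_\infty\le\alpha\}$ and a number $\Lambda=T^{3/2}e^{o(K)}$ such that, for every $j\ge0$, at most $\Lambda e^{\varepsilon'j}|C|$ points of $\mathbb Z^T$ are within distance $j$ of $C$.*

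*Proof.* Let $q$ attain $W(n,\varepsilon')$, and call $z$ *accurate* if $\|Az\|_\infty\le\alpha$. The map $z\mapsto z-(Az)_ne_n$ sends accurate vectors to accurate vectors with sum zero. On accurate vectors it is at most $(2\alpha+1)$-to-one and moves each point by at most $\alpha$. So a sample from $q$ is accurate and has sum zero with probability at least
$$\tfrac34e^{-\varepsilon'\alpha}/(2\alpha+1)=e^{-O(\log(L)^2)},$$
by Lemma 4(a).

Concatenate $\lceil T/n\rceil$ independent samples and keep the first $T$ coordinates. The resulting distribution is $\varepsilon'$-smooth. Its outcome is accurate if all samples are accurate and all but the last have sum zero. Since $T/n\le KL^{-\eta}$, the outcome is accurate with probability $p\ge\frac34e^{-o(K)}$.

List the probabilities of the $(2\alpha+1)^T$ accurate vectors as $p_1\ge p_2\ge\cdots$. By the bound on harmonic sums, some $k$ satisfies
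$$kp_k\ge p/(1+T\ln(2\alpha+1))\ge1/\Lambda$$
for a suitable $\Lambda=T^{3/2}e^{o(K)}$. Let $C$ consist of the first $k$ vectors. Every point within distance $j$ of $C$ has probability at least $p_ke^{-\varepsilon'j}$. So there are at most $e^{\varepsilon'j}/p_k\le\Lambda e^{\varepsilon'j}k$ such points. ∎

We treat two cases together. In the *pure case* $s^-=1$, and we put $\delta_0=T^{-2}$. In the *truncated case* $s^->1$, and we put $\delta_0=\delta$. Define
$$r=\Big\lceil\frac{\ln(27T/\delta_0)}{\varepsilon_1}\Big\rceil,\qquad
\omega(j)=\begin{cases}1&j\le r,\\ e^{-\varepsilon_1(j-r)}&j>r,\text{ pure case},\\0&j>r,\text{ truncated case}.\end{cases}$$

A **codebook** is a family of nonempty sets $G_y\subseteq\{0,1\}^T\cap(y-C)$, indexed by labels $y\in\mathbb Z^T$, such that:

1. Distinct sets $G_y$ are at distance greater than $r$.
2. For every stream $x$, $\sum_y\omega(d(x,G_y))\le3T$.
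3. The union $S=\bigcup_yG_y$ has at least $e^{-K}2^T$ elements.

Let $\psi(j)=9/(9+e^{\varepsilon_1j})$.

> **Algorithm 1 (Codebook mechanism).** Input: a stream $x$. The codebook is fixed and public.
>
> 1. For every label $y$, set $P(y\mid x)=\frac56\psi(d(x,G_y))$.
> 2. In the truncated case, reset $P(y\mid x)$ to $0$ whenever $d(x,G_y)>r$.
> 3. Draw label $y$ with probability $P(y\mid x)$, and $\bot$ with the remaining probability.
> 4. Output $Ay$, or the zero vector if $\bot$ was drawn.

## 4 Proving the upper bound in Theorem 1

### 4.1 Privacy

**Lemma 7.** *Algorithm 1 is well defined. It is $\varepsilon$-DP in the pure case and $(\varepsilon,\delta)$-DP in the truncated case.*

*Proof.* Fix $x$ and a label whose set is nearest to $x$. By property 1, every other set is at distance greater than $r/2$ from $x$. Hence every other label satisfies $P(y\mid x)\le9e^{-\varepsilon_1r/2}\omega(d(x,G_y))$. By property 2, these labels have total probability at most $27Te^{-\varepsilon_1r/2}=O(T^{-1/2})$.

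Truncation changes the probability of the nearest label by at most $9e^{-\varepsilon_1r}$. Therefore
$$P(\bot\mid x)=\tfrac16+\tfrac56\big(1-\psi(d(x,S))\big)\pm O(T^{-1/2}).$$
The main term is at least $1/4$, so the algorithm is well defined.

Now let $x'\sim x$. Distances to sets change by at most one, so $\psi$ and $1-\psi$ change by a factor of at most $e^{\varepsilon_1}$. Thus
$$P(\bot\mid x)\le e^{\varepsilon_1+o(1)}P(\bot\mid x')\le e^\varepsilon P(\bot\mid x').$$
Also $P(y\mid x)\le e^{\varepsilon_1}P(y\mid x')$ for every label, except in the truncated case when $d(x,G_y)=r$ and $d(x',G_y)=r+1$. There are at most $3T$ exceptional labels, and their total probability is at most $27Te^{-\varepsilon_1r}\le\delta$. Step 4 is post-processing. ∎

### 4.2 Utility

If $x\in G_y$, then Algorithm 1 outputs $Ay$ with probability $\frac56\psi(0)=\frac34$, and $y-x\in C$. So all of $S$ is $\alpha$-easy, and the next lemma completes the upper bound.

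**Lemma 8.** *A codebook exists.*

*Proof.* Put $\rho=e^{-\varepsilon'r}/(2\Lambda)$. We first check that $\rho\ge4e^{-K}$. We have
$$\ln(4/\rho)=\varepsilon'r+\tfrac32\ln T+o(K).$$
In the pure case $\varepsilon'r\le3\ln T+O(1)$, so this is at most $0.9K+o(K)$. In the truncated case let $D=\ln(T^3/\delta)$, so that $5\ln T\le D<K$. Since $\varepsilon'/\varepsilon_1\le(1-\eta/2)K/D$ and $\varepsilon_1r\le D-\frac32\ln T$,
$$\varepsilon'r+\tfrac32\ln T\le\frac KD\Big((1-\eta/2)\big(D-\tfrac32\ln T\big)+\tfrac32\ln T\Big)\le(1-\eta/3)K .$$
In both cases $\rho\ge4e^{-K}$.

Select each $y\in\mathbb Z^T$ independently with probability $\rho/|C|$. For a selected $y$, let $G_y$ consist of the streams $x\in y-C$ such that $d(x,y'-C)>r$ for every other selected $y'$. Discard empty sets. Property 1 holds by construction.

Fix a stream $x$. By Lemma 6, the expected number of selected $y'$ with $d(x,y'-C)\le r$ is at most $\rho\Lambda e^{\varepsilon'r}=1/2$. The events $x\in G_y$ for $y\in x+C$ are disjoint, and by independence each has probability at least $\rho/(2|C|)$. Hence $\mathbb E|S|\ge2^T\rho/2$.

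For property 2, let $Z_x$ be the sum of $\omega(d(x,y-C))$ over all selected $y$. Since $\omega$ is nonincreasing, $Z_x$ bounds the sum in property 2. It is a sum of independent variables in $[0,1]$. In the truncated case $\mathbb EZ_x\le1/2$. In the pure case Lemma 6 gives
$$\mathbb EZ_x\le\tfrac12\sum_{j\ge0}e^{-(\varepsilon_1-\varepsilon')j}=O(1).$$
So $\Pr[Z_x>3T]\le\exp((e-1)\mathbb EZ_x-3T)=O(e^{-3T})$. By a union bound over $x$, property 2 fails with probability at most $4^{-T}\le e^{-K}\le\rho/4$.

The outcomes satisfying property 2 therefore contribute at least $\rho/4\ge e^{-K}$ to $\mathbb E|S|/2^T$. One of them also satisfies property 3. ∎

## 5 Lower bounds for dense sets of inputs

In Sections 5.1–5.3 we put $\varepsilon_*=(1+\eta)s^+\varepsilon$ and $n=\lceil L^{1-\eta}\rceil$, and we assume $\alpha<W(n,\varepsilon_*)$. We show that no $(\varepsilon,\delta)$-DP mechanism has error at most $\alpha$ with probability at least $1/2$ on $e^{-K}2^T$ streams. Define
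$$\tau=\eta\varepsilon/8,\qquad\kappa=\varepsilon_*-2\tau,\qquad\lambda=\kappa-\varepsilon-\tau,\qquad R=\lceil(K+2)/\lambda\rceil .$$
Then $\lambda+\varepsilon\ge(1+\eta/2)s^+\varepsilon$, and so $\lambda\ge\eta s^+\varepsilon/2$. Together with $s^+\le K$, this gives $R=O(K)$ and $\kappa R=O(K)$.

### 5.1 Smooth distributions do not concentrate

Let $b=2\lceil L^{\eta/2}\rceil$ and $w=\lceil b^{2/3}\rceil$. Divide the stream, apart from a remainder, into
$$m=\lfloor T/(nb)\rfloor=\Omega(KL^{\eta/2})$$
*segments*, each made of $n$ blocks of $b$ bits. A segment is *balanced* if all its block sums are within $w$ of $b/2$. A stream is *typical* if at least $7m/8$ of its segments are balanced.

By Hoeffding's inequality, a uniform segment is unbalanced with probability at most $2ne^{-2w^2/b}\le1/16$. A second application shows that the fraction of streams that are not typical is at most $e^{-m/128}\le e^{-K}/2$.

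For an output $y\in\mathbb Z^T$, let $E_y$ be the set of typical streams $x$ with $\|y-Ax\|_\infty\le\alpha$.

**Lemma 9.** *For every $y$ and every $\kappa$-smooth distribution $\mu$ on $\{0,1\}^T$, we have $\mu(E_y)\le e^{-m/32}$.*

*Proof.* Call a segment *good* if it is balanced and $y$ is within $\alpha$ of the true count at the end of each of its blocks. Streams in $E_y$ have at least $7m/8$ good segments. We show that a segment is good with probability at most $3/4$, conditioned on any values of the earlier bits. The number of good segments is then dominated by $\mathrm{Bin}(m,3/4)$, and Hoeffding's inequality gives the lemma.

The conditional distribution of the segment is $\kappa$-smooth. Let $\nu$ be the distribution of its vector $u$ of block sums. The segment is good exactly when $u\in G$, where $G$ is the set of balanced vectors with $\|A(u-u^0)\|_\infty\le\alpha$, for a fixed $u^0\in\mathbb Z^n$. We may assume that $G$ is nonempty.

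Write $\nu(u)=\bar\mu(u)\prod_i\binom b{u_i}$, where $\bar\mu(u)$ is the average probability of a segment with block sums $u$. Flipping a random zero in block $i$ turns a uniform segment with sums $u$ into a uniform segment with sums $u+e_i$. So $\bar\mu$ changes by a factor of at most $e^\kappa$ per step. Inside the box $Q=[b/2-2w,\,b/2+2w]^n$, consecutive binomial coefficients differ by a factor of $1+O(w/b)\le e^\tau$. Hence
$$\nu(u)\le e^{(\kappa+\tau)d(u,u')}\nu(u')\qquad\text{for all integer points } u,u'\in Q. \tag{2}$$

Now define, for $z\in\mathbb Z^n$,
$$q(z)=\max_{u\in G}\ \nu(u)e^{-\varepsilon_*d(z,u)} .$$
This function changes by a factor of at most $e^{\varepsilon_*}$ per step, and $q\ge\nu$ on $G$. We claim that its total mass is at most one.

Let $\bar z$ be the coordinatewise projection of $z$ onto $Q$. Let $k$ be the number of coordinates of $\bar z$ that equal $b/2\pm2w$. For $u\in G$ we have $d(z,u)=d(z,\bar z)+d(\bar z,u)$ and $d(\bar z,u)\ge kw$. Since $\varepsilon_*=\kappa+2\tau$, inequality (2) gives
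$$q(z)\le\nu(\bar z)\,e^{-\tau kw}\,e^{-\tau d(z,\bar z)}.$$
Summing over all $z$ with a given projection $\bar z$ yields at most $\nu(\bar z)\big(e^{-\tau w}/(1-e^{-\tau})\big)^k\le\nu(\bar z)$. This proves the claim.

Normalizing $q$ and shifting by $u^0$ gives $\varepsilon_*$-smooth noise that has error at most $\alpha$ with probability at least $\nu(G)$. Since $\alpha<W(n,\varepsilon_*)$, we conclude that $\nu(G)<3/4$. ∎

### 5.2 Expansion near accurate streams

View $\{0,1\}^T$ as the group $\mathbb F_2^T$ and let $B=\{0,e_1,\dots,e_T\}$. Then $X+hB$ is the set of streams within distance $h$ of $X$.

**Lemma 10.** *For every $y$ and every $X\subseteq E_y+RB$, we have $|X+B|\ge e^\kappa|X|$.*

*Proof.* Otherwise, Lemma 5 gives a nonempty $X'\subseteq X$ with $|X'+hB|\le e^{\kappa h}|X'|$ for all $h$. The distribution $\mu(x)\propto e^{-\kappa d(x,X')}$ is $\kappa$-smooth. Its normalizing sum is at most
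$$\sum_{h=0}^Te^{-\kappa h}|X'+hB|\le(T+1)|X'| .$$

Every point of $X'$ is within distance $R$ of a point of $E_y$, and each point of $E_y$ serves at most $|RB|$ points of $X'$. So at least $|X'|/|RB|$ points of $E_y$ are within distance $R$ of $X'$. It follows that
$$\mu(E_y)\ge\frac{e^{-\kappa R}}{(T+1)\,|RB|}\ge e^{-O(K\log L)} .$$
Here we used $|RB|\le(eT/R)^R$, the bounds $R,\kappa R=O(K)$, and $T=KL$. Since $m=\Omega(KL^{\eta/2})$, this contradicts Lemma 9. ∎

### 5.3 Offline mechanisms

*Proof of the lower bound in Theorem 1.* Suppose that $\mathcal M$ is $(\varepsilon,\delta)$-DP and has error at most $\alpha$ with probability at least $1/2$ on $e^{-K}2^T$ streams. Let $S$ be the set of typical streams among them, so $|S|\ge e^{-K}2^T/2$. Write $p(y\mid x)=\Pr[\mathcal M(x)=y]$ and define
$$S_j=S+jB,\qquad X_{y,j}=(S\cap E_y)+jB,\qquad a_j=\sum_y\sum_{x\in X_{y,j}}p(y\mid x).$$
Then $e^{-K}2^T/4\le a_0\le a_1\le\cdots\le2^T$. We will show that $a_{j+1}\ge e^\lambda a_j$ for all $j<R$. This gives $a_R\ge e^22^T/4>2^T$, a contradiction.

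**One step.** Fix $j<R$ and $y$. Let $g(x)=p(y\mid x)$ on $X_{y,j}$ and $g(x)=0$ elsewhere. Applying Lemma 10 to each set $\{g>t\}$ and integrating over $t\ge0$ gives
$$e^\kappa\sum_xg(x)\le\sum_x\max_{x'\in x+B}g(x').$$
The maximum vanishes unless $x\in X_{y,j+1}$, and it is at most
$$e^\varepsilon p(y\mid x)+\sum_{x'\in S_j,\ x'\sim x}\max\{0,\ p(y\mid x')-e^\varepsilon p(y\mid x)\}.$$
By privacy, for each pair $x'\sim x$ the last term sums to at most $\delta$ over $y$. There are $T|S_j|$ such pairs, so
$$e^\kappa a_j\le e^\varepsilon a_{j+1}+T\delta|S_j| .$$
Put $\beta=1-e^{-\tau}$. Since $e^\kappa-\beta\ge e^{\kappa-\tau}$, the bound $a_{j+1}\ge e^\lambda a_j$ follows once we have
$$T\delta|S_j|\le\beta a_j. \tag{3}$$
This is trivial for $\delta=0$. Otherwise let $r$ be the largest integer with $T\delta\le\beta e^{-\varepsilon r}/4$.

**Steps $j\le r$.** Let $x\in S_j$, and let $x^0\in S$ be nearest to $x$. The event $\{y:x^0\in E_y\}$ has probability at least $1/2$ on input $x^0$. By (1), its probability on input $x$ is at least
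$$e^{-\varepsilon r}/2-T\delta\ge e^{-\varepsilon r}/4\ge T\delta/\beta .$$
For every $y$ in this event we have $x\in X_{y,j}$. Summing over $x\in S_j$ proves (3).

**Steps $r<j<R$.** Since $\ln(1/(T\delta))\ge\ln T$, we have $\varepsilon r=(1-o(1))\ln(1/(T\delta))$. Hence
$$(\lambda+\varepsilon)r\ge(1+\eta/2)s^+\varepsilon r\ge s^+\ln(1/(T\delta))\ge K .$$
The growth in the first $r$ steps now gives
$$a_j\ge a_r\ge e^{\lambda r-K}2^T/4\ge e^{-\varepsilon r}2^T/4\ge T\delta2^T/\beta .$$
As $|S_j|\le2^T$, this proves (3). ∎

### 5.4 Online mechanisms

*Proof of the lower bounds in Theorem 3.* Let $\mathcal M$ be online with at least $e^{-K}2^T$ streams that are $\alpha$-easy, and let $X$ be uniform on these streams. For a block length $b$, cut $X$ into $m=\lfloor T/b\rfloor$ blocks and a remainder.

Given the first $j-1$ blocks $u$, let $\pi_u$ be the distribution of block $j$, with support $V_u$. Let $U$ be the uniform distribution on $\{0,1\}^b$. The chain rule for relative entropy gives
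$$\sum_{j=1}^m\mathbb E_u\,\mathrm{KL}(\pi_u\|U)\le K. \tag{4}$$

**One block.** Take $b=\lfloor L\rfloor$, so $m\ge K/2$. By (4), some $u$ has $\mathrm{KL}(\pi_u\|U)\le2$, and therefore $|V_u|\ge e^{-2}2^b$.

Define a mechanism on $v\in\{0,1\}^b$ by running $\mathcal M$ on $uv$, keeping the last $b$ outputs, and subtracting the count of $u$. It is $(\varepsilon,\delta)$-DP. Because $\mathcal M$ is online, every $v\in V_u$ is $\alpha$-easy for it. Apply Theorem 1 with $(b,2,\eta/2)$ in place of $(T,K,\eta)$; here $s^+=1$. We get
$$\alpha\ge W\big((b/2)^{1-\eta/2},(1+\eta/2)\varepsilon\big)\ge W\big(L^{1-\eta},(1+\eta)\varepsilon\big)=\Omega(\log(L)^2/\varepsilon).$$

**Many blocks.** Now take $b=\lfloor L/200\rfloor$, so $m\ge100K$, and put $k=2\alpha+1$. If $k>\sqrt b/10$, then $\alpha=\Omega(\sqrt L)$ and we are done. So assume $k\le\sqrt b/10$.

Let $t_u$ be the total variation distance between $\pi_u$ and $U$. By (4) and the inequalities of Pinsker and Jensen, the average of $t_u$ over $j$ and $u$ is at most $1/10$.

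Following [1], obtain $v'$ from $v$ by flipping $k$ random zeros, and declare failure if there are too few. For uniform $v$, the total variation distance of $v'$ from $U$ is at most that between $\mathrm{Bin}(b,1/2)$ and its shift by $k$. By unimodality this is at most $k\binom b{\lfloor b/2\rfloor}2^{-b}\le k/\sqrt b\le1/10$. Since $U(V_u)\ge1-t_u$, for $v\sim\pi_u$ we get $\Pr[v'\in V_u]\ge0.9-2t_u$. On average this is at least $0.7$.

Suppose that $v'\in V_u$. Consider the event that the first $j$ blocks of output are all within $\alpha$ of the counts of $uv'$. It has probability at least $3/4$ on input $uv'$. By (1), it has probability at least $\frac34e^{-\varepsilon k}-k\delta$ on input $uv$.

The counts of $uv$ and $uv'$ agree before block $j$ and differ by $2\alpha+1$ at its end. So on input $uv$, the event implies that block $j$ is the *first* block with error above $\alpha$. These outcomes are disjoint for different $j$, and $X$ is always easy. Hence
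$$\tfrac14\ge0.7\cdot\tfrac34\,me^{-\varepsilon k}-mk\delta .$$
Since $mk\delta\le T\delta\le1/4$, we obtain $k\ge\ln(100K)/\varepsilon$. Combining this with the one-block bound and $\log T=\log K+\log L$ finishes the proof. ∎

## 6 Discussion

For $\delta\le T^{-2}$, the worst-case error has the same order whether privacy is pure or approximate, and whether the mechanism is online or offline. Counting the easy streams separates these models. At $\varepsilon=1$ and $\delta=T^{-2}$, a promise of $O(\log(T)^2)$ nats can remove all error offline. A pure or online mechanism needs a promise of $T^{1-o(1)}$ nats to gain more than a constant factor.

The codebook mechanism is an existence result, and we do not give an efficient implementation. Zero error can be reached explicitly by taking the easy streams to be a BCH code [4] and releasing the nearest codeword after a private distance test [8]. It would be interesting to find efficient mechanisms for the intermediate range. We also leave open the trade-off for larger $\delta$, where Gaussian noise improves the worst case, and the corresponding question for mean squared error.

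## Appendix A. Input-independent noise: Proof of Lemma 4

**Part (a).** We use the binary tree mechanism with discrete noise. Let $h=\lfloor\log n\rfloor+1$. For $t\le n$, let $I_t$ be the interval that ends at $t$ and whose length is the largest power of two dividing $t$. Each index lies in at most $h$ of these intervals, and each prefix is a disjoint union of at most $h$ of them.

The map from $z$ to its sums over the intervals $I_t$ is unit triangular, hence a bijection of $\mathbb Z^n$. Let these sums be independent, each taking the value $k\in\mathbb Z$ with probability proportional to $e^{-\varepsilon|k|/h}$. Then $z$ is $\varepsilon$-smooth.

With $\theta=\varepsilon/(2h)$ and $\gamma=e^{-\theta}$, the moment generating function of each interval sum at $\pm\theta$ is $(1+\gamma)^2/(1+\gamma+\gamma^2)\le2$. So $\Pr[\|Az\|_\infty>a]\le2n2^he^{-\theta a}$. This equals $1/4$ for $a=\theta^{-1}\ln(8n2^h)=O(\log(n)^2/\varepsilon)$.

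**Part (b).** We combine the four-ary tree and range potential of [14] with a randomized descent as in [2, 12]. By monotonicity we may assume $n=4^h$. Let $q$ attain $\alpha=W(n,\varepsilon)$, and put $\sigma=1+8\alpha/h$ and $\varphi(t)=1/(1+e^{-t})$.

Fix $z$, and consider the complete four-ary tree of intervals on $\{1,\dots,n\}$. For a node $v$, let $\mathrm{ran}(v)$ and $\mathrm{mid}(v)$ be the difference and the average of the largest and smallest entries of $Az$ on $v$. If $v$ has children $v_1,\dots,v_4$ from left to right, set $\Delta_v=\mathrm{mid}(v_3)-\mathrm{mid}(v_1)$. Then
$$\mathrm{ran}(v)\ge\tfrac12\big(\mathrm{ran}(v_1)+\mathrm{ran}(v_3)\big)+|\Delta_v|. \tag{5}$$
Descend from the root, choosing the four children with probabilities
$$\tfrac14,\qquad\tfrac12\varphi(\Delta_v/\sigma),\qquad\tfrac14,\qquad\tfrac12\big(1-\varphi(\Delta_v/\sigma)\big).$$
Let $P_z(i)$ be the probability of ending at leaf $i$. By smoothness,
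$$1=\sum_{z,i}q(z+e_i)P_{z+e_i}(i)\ge e^{-\varepsilon}\,\mathbb E_{z\sim q,\,i\sim P_z}\Big[\frac{P_{z+e_i}(i)}{P_z(i)}\Big].$$
Jensen's inequality then gives $\varepsilon\ge\mathbb E\ln(P_{z+e_i}(i)/P_z(i))$.

The logarithm is a sum over the nodes $v$ on the path to $i$. A step to $v_1$ or $v_3$ contributes zero. So does a step to $v_4$, since adding $e_i$ then leaves $\Delta_v$ unchanged. A step to $v_2$ contributes
$$\ln\varphi\big((\Delta_v+1)/\sigma\big)-\ln\varphi(\Delta_v/\sigma)\ge0 .$$
If $|\Delta_v|\le\sigma$, this step has probability at least $1/8$. It then contributes at least $(1-\varphi(2))/\sigma\ge1/(9\sigma)$, because $(\ln\varphi)'=1-\varphi$.

By (5), the step from $v$ reduces the range by at least $|\Delta_v|/2$ in expectation. So if $\|Az\|_\infty\le\alpha$, the expected sum of $|\Delta_v|$ along the path is at most $4\alpha$. In that case at least $h-4\alpha/\sigma\ge h/2$ nodes on the path have $|\Delta_v|\le\sigma$, in expectation. Altogether,
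$$\varepsilon\ge\frac34\cdot\frac h2\cdot\frac18\cdot\frac1{9\sigma}=\frac h{192\sigma}.$$
For $\varepsilon\le h/384$ this implies $\alpha\ge h^2/(3072\varepsilon)$.

**Part (c).** Under $q(z)\propto e^{-\varepsilon\|z\|_1}$, the vector $z$ is zero with probability
$$\Big(\frac{1-e^{-\varepsilon}}{1+e^{-\varepsilon}}\Big)^n\ge1-2ne^{-\varepsilon}\ge\frac34 .\qquad∎$$
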